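# An LQP decomposition method with optimal blockwise complexity for variational inequalities with separable structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a new correction step for the parallel logarithmic-quadratic proximal (LQP) alternating direction method. It applies to every solvable variational inequality with $p$ continuous monotone blocks on nonnegative orthants, coupled by linear equations. The iterates converge to a solution, and their residual decays exponentially in the number of subproblems solved, with no Lipschitz condition, strong monotonicity or error bound. If block $i$ has dimension $n_i$ and its subproblem costs $\omega_i$, then residual $\varepsilon\le D$ is reached at cost $O(\sum_i\omega_in_i\log(2pD/\varepsilon))$, where $D$ is the initial distance to the solution set. This is optimal among deterministic methods using these subproblems once $D/\varepsilon$ exceeds a fixed polynomial in $p$ and the block dimensions. Only subproblem solves are counted. The correction is an explicit convex program that does not evaluate the operators.

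## 1 Introduction

We study the problem of finding $x=(x_1,\dots,x_p)\in\Omega$ such that

$$\sum_{i=1}^p(x_i'-x_i)^Tf_i(x_i)\ge0\quad\forall x'\in\Omega,\qquad \Omega=\Big\{x:\ x_i\in\mathbb R^{n_i}_+,\ Ax:=\sum_iA_ix_i=b\Big\},\tag{1.1}$$

where $A_i\in\mathbb R^{l\times n_i}$, $b\in\mathbb R^l$, and the $f_i$ are monotone. With a multiplier $\lambda\in\mathbb R^l$, this amounts to finding $w=(x,\lambda)$ with

$$0\le x_i\perp f_i(x_i)-A_i^T\lambda\ge0\quad(i=1,\dots,p),\qquad Ax=b.\tag{1.2}$$

We call (1.2) the structured variational inequality (SVI).

The alternating direction method [2] treats the blocks one after another, and He [3] gave a version that treats them in parallel. Yuan and Li [5] regularized the subproblems by the LQP term of [4], which turns them into equations. For $p=2$, Bnouhachem and Hamdi [1] combined these ideas. Given $x_i>0$ and $\lambda$, their predictor $\tilde x_i>0$ solves

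$$f_i(\tilde x_i)-A_i^T\big[\lambda-HA_i(\tilde x_i-x_i)\big]+R_i\big[(\tilde x_i-x_i)+\mu(x_i-X_i^2\tilde x_i^{-1})\big]=0.\tag{1.3}$$

Here $H\succ0$, $R_i\succ0$ is diagonal, $\mu\in(0,1)$ and $X_i=\operatorname{diag}(x_i)$. The multiplier used in [1] is $\lambda+H(Ax-b)$. The main theorem of [1] states that this predictor, followed by a projection-type correction, yields a sequence converging to a solution. It gives no rate.

Rates of order $O(1/t)$ are known for several LQP splitting methods [6–8]. For quadratically regularized splitting, Halpern acceleration gives an $O(1/t)$ residual [9], which is optimal among dimension-free bounds [10, 11]. Cutting-plane methods converge exponentially in fixed dimension [12–14]. However, they use on the order of $N\log(1/\varepsilon)$ calls to the whole operator, where $N=\sum_in_i$, so every block pays for the dimension of all the others. The closest result to ours is that of Dong, Jiang, Lee, Padmanabhan and Ye [15]. They obtain a total number of subgradient calls that is nearly linear in the sum of the block dimensions, for decomposable Lipschitz convex *minimization*. Their method relies on an objective function, which (1.1) need not have.

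In this paper, we keep the subproblems (1.3) and replace the correction. We prove the following for continuous monotone $f_i$ and a solvable SVI.

* The iterates converge to a solution, for any number of blocks.
* For any costs $\omega_i>0$ of the subproblems, residual $\varepsilon\le D$ costs $O(\sum_i\omega_in_i\log(2pD/\varepsilon))$. With unit costs and high accuracy, this saves a factor $p$ over cutting planes applied to the whole problem.
* In the two-block setting of [1], with dimensions $n$ and $m$, one run solves the first equation $O(n\log(4D/\varepsilon))$ times and the second $O(m\log(4D/\varepsilon))$ times.
* If $D/\varepsilon\ge(10^4p\max_in_i)^3$, no deterministic method based on (1.3) improves these bounds by more than a constant factor, even for uncoupled blocks.

Our correction needs much more arithmetic than that of [1], and we claim no rate for the latter. At low accuracy in high dimension, the dimension-free bounds can be smaller than ours.

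Several ingredients are borrowed. The cuts are modifications of the affine pieces of Fitzpatrick's function [16], on the primal–dual space of Spingarn [17]. Similar pieces are summed in block-iterative projective splitting [18]. The use of one localization set per block follows [15], and the volume estimate comes from the method of inscribed ellipsoids [12]. The final averaging is an accuracy certificate [14], analysed as in the transportation formula of [19].

## 2 The proposed method

We begin with a geometric fact from [12]. We include a proof because the position of the center matters below.

**Lemma 2.1.** *Let $E,E'$ be full-dimensional ellipsoids with centers $c,c'$. Then $\operatorname{conv}(E\cup E')$ contains an ellipsoid $E''$ centered at $(c+c')/2$ with $(\operatorname{vol}E'')^2\ge\operatorname{vol}E\operatorname{vol}E'$. If $c\notin\operatorname{int}E'$, one can achieve $(\operatorname{vol}E'')^2\ge\frac98\operatorname{vol}E\operatorname{vol}E'$.*

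*Proof.* After an affine change of variables, $E=-a+\Lambda^{-1}B$ and $E'=a+\Lambda B$, where $B$ is the unit ball and $\Lambda\succ0$ is diagonal. Let $\tau$ be the least entry of $\Lambda$. The support function $h$ of the convex hull satisfies
$$h(u)+a^Tu\ge\|\Lambda^{-1}u\|,\qquad h(u)-a^Tu\ge\|\Lambda u\|.$$
Adding these shows that the hull contains $\frac12(\Lambda+\Lambda^{-1})B$. Its squared volume, divided by $(\operatorname{vol}B)^2$, is at least $(\tau+1/\tau)^2/4\ge1$.

Multiplying them gives $h(u)^2\ge\|u\|^2+(a^Tu)^2$. So the hull also contains $(I+aa^T)^{1/2}B$, for which the ratio is $1+\|a\|^2$. If $c\notin\operatorname{int}E'$, then $\|a\|\ge\tau/2$. The first ratio is at least $9/8$ when $\tau^2\le1/2$, and the second is at least $9/8$ otherwise. ∎

The following assumptions are in force throughout.

**Assumption A.** Each $f_i$ is continuous and monotone on $\mathbb R^{n_i}_+$.

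**Assumption B.** SVI has a solution.

These are the assumptions of [1], with the continuity used there made explicit.

Fix $w^0=(x^0,\lambda^0)$ with $x^0>0$. Put $G_i=(1+\mu)R_i+A_i^THA_i$ and $G=\operatorname{diag}(G_i)$. From now on, $\mathbb R^{n_i}$ carries the inner product $\langle u,u'\rangle=u^TG_iu'$, and product spaces carry the sum of these inner products. Norms and projections are understood accordingly. In particular, $\|Au\|_H\le\sqrt p\,\|u\|$. We measure accuracy by

$$\operatorname{Res}(x,\lambda)=\big(\|x-\tilde x\|^2+\|A\tilde x-b\|_H^2\big)^{1/2}.$$

This is the distance $\|w-\tilde w\|_G$ between a point and its predictor that is used in [1].

We represent $(x,\lambda)$ by $z=(u,s)$, where $u=x-x^0$ and $s=G^{-1}A^T(\lambda-\lambda^0)$. Its blocks are $z_i=(u_i,s_i)$. For single blocks and for full vectors, set $q(z)=\langle u,s\rangle$ and $Jz=(s,u)$. Then

$$q(z+z')=q(z)+\langle Jz,z'\rangle+q(z'),\qquad |q(z)|\le\tfrac12\|z\|^2.$$

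Let $\mathcal S=\operatorname{range}(G^{-1}A^T)=(\ker A)^\perp$, and define

$$M=\{(u,s):A(x^0+u)=b,\ s\in\mathcal S\},\qquad M_0=\ker A\times\mathcal S.$$

The form $q$ vanishes on $M_0$ and on $M_0^\perp=JM_0$. Hence **$q$ is affine on $M$**.

Let $K_i=\{u:x_i^0+u\ge0\}$ and $F_i(u)=G_i^{-1}(f_i(x_i^0+u)-A_i^T\lambda^0)$. A pair $((u,s),e)$ is *admissible* for block $i$ if

$$u\in K_i\quad\text{and}\quad\langle F_i(u)-s,u'-u\rangle\ge-e\quad\forall u'\in K_i.$$

Adding two such inequalities and using monotonicity, we see that admissible pairs of the same block satisfy

$$q(z-z')\ge-e-e'.\tag{2.1}$$

The solutions of SVI are represented by the points of $M$ all of whose blocks are admissible with $e=0$. This set is closed. It is also convex, being an affine image of the solution set of a monotone variational inequality. Let $z^\dagger$ be its point of least norm, and put

$$D=\|z^\dagger\|.$$

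For every solution $(x^*,\lambda^*)$ we have $D^2\le\|x^*-x^0\|^2+p\|\lambda^*-\lambda^0\|^2_{H^{-1}}$.

The method takes weights $\omega_1,\dots,\omega_p>0$ and does not need to know $D$.

**Initialization.** Solve (1.3) at $w^0$ for every block. Put $\delta^0=x^0-\tilde x^0$ and $a=\|\delta^0\|+\operatorname{dist}(0,M)$. If $a=0$, then $w^0$ solves SVI, and we set $w^k=w^0$ for all $k$. Otherwise, run cycles $k=1,2,\dots$ with the parameters

$$\rho=\rho_k=(200p)^{-2^k},\qquad\rho'=\rho+52\rho^2,\qquad r=2a/\rho,\qquad\eta=\rho^2a^2.$$

**Prediction step.** Let $(u,s)$ be the $i$th block of a point of $M$, and let $\lambda$ be a multiplier representing that point. Put $y=P_{K_i}[u]$ and $\nu=u-y$. Solve (1.3) at the positive point $x_i=x_i^0+(1-\rho)y$, and set

$$\delta=x_i-\tilde x_i,\qquad\tilde u=(1-\rho)y-\delta,\qquad\tilde z=(\tilde u,\,s+\delta+\nu),\qquad e=\tfrac12\|\delta\|^2+\langle\nu,y-\tilde u\rangle.$$

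The resulting *cut* is the affine function

$$h(v)=q(v)-q(v-\tilde z)-e-\rho\|\tilde z\|^2,\qquad v\in\mathbb R^{2n_i}.\tag{2.2}$$

Its gradient is $J\tilde z$.

Each cycle starts with one cut $h_i^0$ per block. It is given by the same formulas with $(u,s)=0$ and $\delta=\delta_i^0$, so it needs no new solve. Let $m_i$ be the maximum of the cuts $h_{ij}$ collected for block $i$ in the current cycle, and define

$$\Phi(v)=\sum_im_i(v_i)-q(v)+\rho'\|v\|^2\qquad(v\in M),$$
$$P_i=\{(v_i,t_i):\|v_i\|\le2r,\ m_i(v_i)\le t_i\le h_i^0(v_i)+2r^2\},$$
$$\mathcal C=\Big\{(v,t):v\in M,\ \sum_it_i\le q(v)-\rho'\|v\|^2\Big\}.$$

Since $q$ is affine on $M$, the function $\Phi$ is strongly convex and the set $\mathcal C$ is convex.

**Correction step.** While $\min_M\Phi<-\eta$, repeat the following.

1. Choose ellipsoids $E_i\subset P_i$ with centers $(z_i,t_i)$ and $(z,t)\in\mathcal C$, maximizing $\sum_i\omega_i\ln\operatorname{vol}E_i$ to within $\frac1{20}\min_i\omega_i$.
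2. Perform the prediction step at $z_i$, in parallel, for the blocks in
$$I=\{i:t_i\le q(z_i)-\rho'\|z_i\|^2\},$$
and add the new cuts. The set $I$ is nonempty because $(z,t)\in\mathcal C$.

Once $\min_M\Phi\ge-\eta$, the minimax theorem provides weights $\alpha_{ij}\ge0$, with $\sum_j\alpha_{ij}=1$ for each $i$, such that

$$\sum_{i,j}\alpha_{ij}h_{ij}(v_i)-q(v)+\rho'\|v\|^2\ge-\eta\qquad\forall v\in M.\tag{2.3}$$

Put $\bar z_i=\sum_j\alpha_{ij}\tilde z_{ij}$ and write $\bar z=(\bar u,\bar s)$. The new iterate $w^k=(x^k,\lambda^k)$ is given by

$$x^k=x^0+\bar u,\qquad G^{-1}A^T(\lambda^k-\lambda^0)=P_{\mathcal S}[\bar s],\qquad\lambda^k-\lambda^0\in\operatorname{range}A.\tag{2.4}$$

Each $x_i^k$ is an average of predictors, so $x^k>0$. Item 1 is a convex determinant maximization problem, and the weights in (2.3) come from a convex quadratic program.

We use the following known fact [4, 5]: for a continuous monotone map $\psi$ on the nonnegative orthant and $x>0$, the equation $\psi(\tilde x)+R[(\tilde x-x)+\mu(x-X^2\tilde x^{-1})]=0$ has a unique positive solution. Thus (1.3) is well posed.

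**Lemma 2.2.** *Let (1.3) be solved at a point with $x_i>0$ whose $i$th block is $z=(u,s)$, and let $\delta=x_i-\tilde x_i$. Then $(z+(-\delta,\delta),\frac12\|\delta\|^2)$ is admissible. Moreover, for every admissible $(z',e')$,*

$$\|\delta\|\le4\|z-z'\|+\sqrt{2e'}.\tag{2.5}$$

*The same estimate holds for full vectors, with $e'$ summed over the blocks.*

*Proof.* With products and quotients taken coordinatewise, $x_i^2/\tilde x_i-x_i=\delta+\delta^2/\tilde x_i$. Hence (1.3) reads

$$f_i(\tilde x_i)-A_i^T\lambda=G_i\delta+\xi,\qquad\xi=\mu R_i\frac{\delta^2}{\tilde x_i}\ge0,\qquad\xi^T\tilde x_i=\mu\,\delta^TR_i\delta\le\tfrac12\|\delta\|^2.\tag{2.6}$$

Thus $\xi^T(x'-\tilde x_i)\ge-\frac12\|\delta\|^2$ for all $x'\ge0$, which proves admissibility. With $d=\|z-z'\|$, inequality (2.1) now gives
$$-\|\delta\|^2+\sqrt2\,d\|\delta\|+\tfrac12d^2\ge-\tfrac12\|\delta\|^2-e'.$$
Therefore $\|\delta\|\le\sqrt2\,d+\sqrt{3d^2+2e'}$, which implies (2.5). For full vectors, first sum (2.1) over the blocks. ∎

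Taking $z=0$ and $z'=z^\dagger$, we obtain

$$a\le5D.\tag{2.7}$$

The next theorem shows that every block in $I$ cuts through or beyond its center. The method therefore knows, before solving a subproblem, that the solve will make progress.

**Theorem 2.1.** *In a prediction step at $z=(u,s)$, the pair $(\tilde z,e)$ is admissible and*

$$h(z)\ge q(z)-\rho'\|z\|^2.$$

*Proof.* For $u'\in K_i$ we have $\langle\nu,u'-y\rangle\le0$, so $-\langle\nu,u'-\tilde u\rangle\ge-\langle\nu,y-\tilde u\rangle$. Together with Lemma 2.2, this proves admissibility.

Since $0\in K_i$, we have $\|y\|\le\|u\|$ and $\|\nu\|\le\|u\|$. Put $Y^2=\|\delta\|^2+\|\nu\|^2$. As $u-\tilde u=\nu+\rho y+\delta$,

$$-q(z-\tilde z)-e=\tfrac12\|\delta\|^2+\langle\nu+\rho y,\delta\rangle+\|\nu\|^2\ge\tfrac18Y^2-4\rho^2\|z\|^2.$$

Here we used $|\langle\nu,\delta\rangle|\le\frac5{16}\|\delta\|^2+\frac45\|\nu\|^2$ and $\rho|\langle y,\delta\rangle|\le\frac1{16}\|\delta\|^2+4\rho^2\|y\|^2$. Also $\|\tilde z\|\le\|z\|+\sqrt3\,Y$, and so

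$$\rho\|\tilde z\|^2\le\rho(1+48\rho)\|z\|^2+\big(3\rho+\tfrac1{16}\big)Y^2\le(\rho+48\rho^2)\|z\|^2+\tfrac18Y^2.$$

Substituting both estimates into (2.2) gives the claim. ∎

## 3 Basic results

In this section, we bound the cost of one cycle and the accuracy of its output. Each solve of (1.3) for block $i$ is charged $\omega_i$, and we write

$$N_\omega=\sum_i\omega_in_i.$$

Let $V$ be the supremum of $\sum_i\omega_i\ln\operatorname{vol}E_i$ in the correction step.

**Lemma 3.1.** *For each cycle there is a number $V_*$ such that, whenever $\min_M\Phi<-\eta$, the ellipsoid problem is feasible and*

$$V_*\le V\le V_*+15N_\omega\ln(1/\rho).$$

*Proof.* Let $\Phi^0\le\Phi$ be the function formed with the initial cuts only, and put $\tilde z^0=(-\delta^0,\delta^0)$. Write $v\in M$ as $v=o+v_0$, where $o=P_M[0]$, $v_0\in M_0$ and $\|v_0\|\le\|v\|$. Since $\|o-\tilde z^0\|\le\sqrt2\,a$, we have $q(v-\tilde z^0)\le\sqrt2\,a\|v\|+a^2$. Hence

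$$\Phi^0(v)\ge\rho\|v\|^2-\sqrt2\,a\|v\|-2a^2.\tag{3.1}$$

Thus $\Phi^0(v)\le0$ implies $\|v\|\le r$. In particular, every center chosen by the method has $\|z\|\le r$, because $t_i\ge h_i^0(z_i)$ and $(z,t)\in\mathcal C$.

Apply (2.5) with the admissible pair $(\tilde z_i^0,\frac12\|\delta_i^0\|^2)$. Every prediction of the cycle then satisfies
$$\|\delta\|\le4(r+\sqrt2\,a)+a\le5r,\qquad\|\tilde z\|\le r+\sqrt2\|\delta\|+\|\nu\|\le10r.$$
So all cuts are $10r$-Lipschitz.

Now let $\Phi(v)<-\eta$. Then $\|v\|\le r$, and (3.1) gives
$$0\le m_i(v_i)-h_i^0(v_i)\le\Phi(v)-\Phi^0(v)\le r^2.$$
Put $t_i=m_i(v_i)+\eta/p$, so that $(v,t)\in\mathcal C$. Consider the ellipsoid centered at $(v_i,t_i)$ with radius $\eta/(20pr)$ in the first $2n_i$ variables and radius $\eta/(2p)$ in the last. On it, every cut differs from its value at $v_i$ by at most $\eta/(2p)$. Hence this ellipsoid lies in $P_i$. Let $V_*$ be the objective value of this family. It does not depend on $v$, and $V\ge V_*$.

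The shear $t_i\mapsto t_i-h_i^0(v_i)$ preserves volume and maps $P_i$ into an ellipsoid with corresponding radii $4r$ and $2r^2$. The ratio of the two volumes is at most

$$(80pr^2/\eta)^{2n_i+1}=(320p\rho^{-4})^{2n_i+1}\le\rho^{-15n_i}.$$

This gives the upper bound. ∎

**Theorem 3.1.** *Every cycle terminates, and its cost is at most $226N_\omega\ln(1/\rho)$.*

*Proof.* Let $(E_i)$ be the family chosen in one pass, and let $(E_i')$ be any feasible family after the new cuts are added. For $i\in I$, Theorem 2.1 gives $t_i\le h(z_i)$ for the new cut $h$. Since $E_i'$ lies in the epigraph of $h$, the center of $E_i$ is not interior to $E_i'$.

Apply Lemma 2.1 in every block. The resulting ellipsoids lie in the old sets $P_i$. Their centers form a point of $\mathcal C$, since they are midpoints and $\mathcal C$ is convex. Consequently,

$$2V\ge\Big(V-\tfrac1{20}\min_i\omega_i\Big)+\sum_i\omega_i\ln\operatorname{vol}E_i'+\ln\tfrac98\sum_{i\in I}\omega_i.$$

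Since $\ln\frac98-\frac1{20}>\frac1{15}$, the value $V$ drops by at least $\frac1{15}\sum_{i\in I}\omega_i$, which is one fifteenth of the cost of the pass. By Lemma 3.1, there are finitely many passes, and all but the last cost at most $225N_\omega\ln(1/\rho)$ in total. The last costs at most $N_\omega$. ∎

**Theorem 3.2.** *The output of cycle $k$ satisfies*

$$\|\bar z\|^2\le(1+77\rho)D^2,\qquad\operatorname{Res}(w^k)\le13\sqrt{p\rho}\,D.$$

*Proof.* Expanding $q$ shows that there is a constant $\bar e$ such that, for all $v$,

$$\sum_{i,j}\alpha_{ij}\big[q(v_i-\tilde z_{ij})+e_{ij}\big]=q(v-\bar z)+\bar e.$$

If the blocks of $z$ are admissible with errors summing to $e$, then (2.1) gives

$$q(z-\bar z)+\bar e\ge-e.\tag{3.2}$$

On the other hand, (2.2), (2.3) and Jensen's inequality give

$$q(v-\bar z)+\bar e+\rho\|\bar z\|^2\le\eta+\rho'\|v\|^2\qquad\forall v\in M.\tag{3.3}$$

Note that $\eta\le25\rho^2D^2$ by (2.7), and that $\rho'\le2\rho$. Let $\hat z=(\hat u,\hat s)=P_M[\bar z]$ and $d=\|\bar z-\hat z\|$. We apply (3.3) at three points.

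First, take $v=z^\dagger$. By (3.2), $\rho\|\bar z\|^2\le\eta+\rho'D^2$, which is the first claim.

Second, take $v=\hat z$. We have $q(\hat z-\bar z)=0$ because $\hat z-\bar z\in M_0^\perp$. Also $\|\hat z\|^2\le\|\bar z\|^2+\operatorname{dist}(0,M)^2\le3D^2$. Hence $\bar e\le7\rho D^2$.

Third, if $d>0$, take $v=z^\dagger-(D/d)J(\bar z-\hat z)$, which lies in $M$. Then $\|v\|\le2D$ and $q(v-\bar z)=q(z^\dagger-\bar z)+Dd$. By (3.2) and (3.3), $Dd\le\eta+4\rho'D^2$, so $d\le9\rho D$.

The iterate $w^k$ is represented by $(\bar u,\hat s)$. Let $\delta=x^k-\tilde x^k$. By Lemma 2.2, inequality (3.2) applies to $z=(\bar u-\delta,\hat s+\delta)$ with $e=\frac12\|\delta\|^2$. It yields $\frac12\|\delta\|^2\le\bar e+d\|\delta\|$, and so
$$\|\delta\|^2\le4\bar e+4d^2\le36\rho D^2.$$
Finally, $A\tilde x^k-b=A(\bar u-\hat u-\delta)$. Therefore
$$\operatorname{Res}(w^k)\le\|\delta\|+\sqrt p\,(d+\|\delta\|)\le13\sqrt{p\rho}\,D.\qquad∎$$

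## 4 Convergence of the proposed method

We can now prove the main result.

**Theorem 4.1.** *Let Assumptions A and B hold, and let $T_k$ be the total cost of the subproblems solved up to the end of cycle $k\ge1$.*

*(i) The sequence $\{w^k\}$ converges to a solution of SVI, and this solution is represented by $z^\dagger$.*

*(ii) We have $\operatorname{Res}(w^k)\le\rho_k^{1/4}D$ and $T_k\le500N_\omega\ln(1/\rho_k)$. In particular,*

$$\operatorname{Res}(w^k)\le D\exp\Big(-\frac{T_k}{2000N_\omega}\Big).$$

*(iii) For $0<\varepsilon\le D$, an iterate with $\operatorname{Res}(w^k)\le\varepsilon$ is obtained at cost at most*

$$C\sum_{i=1}^p\omega_in_i\,\ln\frac{2pD}{\varepsilon},$$

*where $C$ is an absolute constant.*

*Proof.* We may assume $a>0$. Since $169p\le\rho_k^{-1/2}$, Theorem 3.2 gives the residual bound in (ii). The initialization costs at most $N_\omega$, and $\sum_{j\le k}\ln(1/\rho_j)\le2\ln(1/\rho_k)$. So Theorem 3.1 gives the bound on $T_k$.

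The least $k\ge1$ with $\rho_k^{1/4}D\le\varepsilon$ satisfies $\ln(1/\rho_k)\le\max\{2\ln(200p),\,8\ln(D/\varepsilon)\}$. This proves (iii).

For (i), let $z^k$ represent $w^k$. By (2.4) and Theorem 3.2, $\|z^k\|^2\le(1+77\rho_k)D^2$. Let $z^\infty$ be a cluster point. Since $\operatorname{Res}(w^k)\to0$, we have $z^\infty\in M$. Passing to the limit in Lemma 2.2, using the continuity of the $f_i$, shows that every block of $z^\infty$ is admissible with $e=0$. Thus $z^\infty$ represents a solution and $\|z^\infty\|\le D$, so $z^\infty=z^\dagger$.

Hence $z^k\to z^\dagger$, and $\{x^k\}$ converges. Since $A^T$ is injective on $\operatorname{range}A$, the multipliers in (2.4) converge as well. ∎

**Corollary 4.1.** *Let Assumptions A and B hold, and let $0<\varepsilon\le D$.*

*(a) With $\omega_i=1$, residual $\varepsilon$ is reached after $O(N\ln(2pD/\varepsilon))$ block solves in total.*

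*(b) With $p=2$ and $\omega_i=1/n_i$, it is reached after $O(n_1\ln(4D/\varepsilon))$ solves for the first block and $O(n_2\ln(4D/\varepsilon))$ solves for the second.*

*Proof.* Apply Theorem 4.1(iii). We have $N_\omega=N$ in (a) and $N_\omega=2$ in (b). ∎

For example, if the block dimensions are bounded, then on average each block is solved $O(\ln(2pD/\varepsilon))$ times. The coupling enters this bound only through $D$.

## 5 Optimality of the proposed method

We now show that Theorem 4.1(iii) is best possible at high accuracy. The proof adapts the resisting oracle of Nemirovski and Yudin [20], with local smoothing as in [21], to equation (1.3).

**Theorem 5.1.** *Let $A=0$ and $b=0$, and fix $n_i$, $R_i$, $\mu$ and $D_0,\varepsilon>0$. There is a starting point $w^0$ with the following property. Suppose a deterministic method accesses the operators only through (1.3), and returns a point with $\operatorname{Res}\le\varepsilon$ whenever Assumptions A and B hold and $D\le D_0$. Then on some such instance it solves the $i$th equation at least $n_iS_i$ times for every $i$, where*

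$$S_i=\Big\lfloor\log_{2048}\frac{D_0}{3\sqrt p\,n_i^2\,\varepsilon}\Big\rfloor.$$

*Proof.* Take $f_i=0$ if $S_i\le0$. Consider one of the other blocks and drop its index. A diagonal change of variables makes $G=I$. By (2.6), the predictor $\tilde x$ of a query $x>0$ satisfies, coordinatewise,
$$f(\tilde x)=\delta\,(1-\theta+\theta x/\tilde x),\qquad\delta=x-\tilde x,\qquad\theta=\frac{\mu}{1+\mu}<\frac12.$$
Hence $\|\delta\|\le2\|f(\tilde x)\|$. We construct $f$ so that $\|\delta\|>\varepsilon$ for each of the first $nS$ queries.

*Construction.* Put
$$a_0=\frac{D_0}{2\sqrt{pn}},\quad a_j=8^{-j}a_0,\quad\beta_j=32^{-j},\quad b_0=0,\quad b_{j+1}=b_j-\tfrac12\beta_ja_j,\quad\kappa=\frac{a_S}{8n},$$
and let $c_0=x^0=2a_0(1,\dots,1)$. Divide the queries into stages $j=0,\dots,S-1$ of $n$ queries each.

At the $t$th query $x$ of stage $j$, choose a coordinate $i_t$ that maximizes $|(x-c_j)_i|$ among the coordinates not yet used in this stage. Let $\sigma_t\in\{\pm1\}$ be the sign of that entry. At the end of the stage, put $c_{j+1}=c_j-a_j\sum_t\sigma_te_{i_t}$, where the $e_i$ are the coordinate vectors. Define

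$$\varphi_j(y)=b_j+\beta_j\max\Big\{\|y-c_j\|_\infty-2a_j,\ \max_{1\le t\le n}\Big[\sigma_t(y-c_j)_{i_t}-\frac{ta_j}{4n}\Big]\Big\},$$

$$\varphi=\max_{j<S}\varphi_j,\qquad f=I-\operatorname{prox}_{\kappa\varphi}.$$

The function $\varphi$ is convex and 1-Lipschitz. So $f$ is continuous and monotone, with $\|f\|\le\kappa$. Each query is answered using, in place of $\varphi$, the maximum of the pieces defined up to and including that query.

*Consistency.* Let $x$ be the $t$th query of stage $j$, and put $L=\|x-c_j\|_\infty/a_j$. The part $\psi$ of $\varphi_j$ that is already defined satisfies

$$\psi(x)\ge b_j+\beta_ja_j\max\{-\tfrac14,\,L-2\}.\tag{5.1}$$

By the choice of $i_t$, the later pieces of this stage are at most $\psi(x)-\beta_ja_j/(4n)$ at $x$. For $j'>j$ we have $\|c_{j'}-c_j\|_\infty\le\frac87a_j$, and so
$$\varphi_{j'}(x)\le b_j+\beta_ja_j\Big(\frac{L+2}{32}-\frac12\Big)\le\psi(x)-\tfrac18\beta_ja_j.$$
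All these functions are $\beta_j$-Lipschitz. Thus the later pieces do not change the maximum within distance $a_j/(16n)\ge4\kappa$ of $x$. The answer $\tilde x$ and its proximal point $y$ lie within $3\kappa$ of $x$. Hence the answer is also correct for the final $f$.

*Location of a solution.* Let $b_\infty=\lim_jb_j$, so that $b_\infty=b_j-\frac{128}{255}\beta_ja_j$ for every $j$. Since $\varphi_j(c_S)\le b_j-\frac67\beta_ja_j$ for all $j<S$, we have $\varphi(c_S)\le b_\infty<0$. The coercive function $\varphi$ has a minimizer $x^*$, and $\varphi_0(x^*)<0$ gives $\|x^*-c_0\|_\infty<2a_0$. Therefore $x^*>0$, $f(x^*)=0$ and $\|x^*-x^0\|\le D_0/\sqrt p$. Also $c_S>0$.

*Size of the residual.* Put $\Delta=\varphi(y)-\varphi(c_S)$. From (5.1) and $\|y-x\|\le a_j/16$, and from the definition of $\varphi_0$, we obtain
$$\Delta\ge\tfrac18\beta_ja_j\ge32\cdot256^{-S}a_0,\qquad\Delta\ge\|y-c_0\|_\infty-2a_0.$$
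Now $f(\tilde x)=\tilde x-y\in\kappa\,\partial\varphi(y)$. Using (2.6), $c_S>0$ and $\|\delta\|\le2\kappa$, we get

$$\kappa\Delta\le f(\tilde x)^T(\tilde x-c_S)\le\|\delta\|\,\|\tilde x-c_S\|+\tfrac12\|\delta\|^2\le\|\delta\|\sqrt n\,(\Delta+5a_0).$$

Since $\Delta/(\Delta+5a_0)\ge6\cdot256^{-S}$, it follows that
$$\|\delta\|\ge\frac38\cdot\frac{2048^{-S}D_0}{\sqrt p\,n^2}>\varepsilon.$$

*All blocks.* Run these constructions independently in the different blocks. Once a block has received $n_iS_i$ queries, its operator is fixed and is used for all further answers. Treat the returned point as one additional query in each block, and complete any unfinished construction with arbitrary queries.

The resulting instance is consistent with the whole run and has $D\le D_0$, so the method must stop. If it solved equation $i$ fewer than $n_iS_i$ times, the returned point would have $\|\delta_i\|>\varepsilon$, a contradiction. ∎

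If $D_0/\varepsilon\ge(10^4p\max_in_i)^3$, then $S_i\ge\frac1{12}\log_{2048}(2pD_0/\varepsilon)$ for every $i$. In this range, Theorems 4.1 and 5.1 show that the optimal deterministic worst-case cost, over all couplings and all instances with $D\le D_0$, is

$$\Theta\Big(\sum_i\omega_in_i\,\ln\frac{D_0}{\varepsilon}\Big)$$

for every choice of the costs $\omega_i$.

## 6 Conclusions

We have combined the LQP predictor of [1] with a correction that keeps a separate localization set for each block and solves only subproblems that are certain to make progress. For solvable problems with continuous monotone operators, the iterates converge for any number of blocks, and the residual decays exponentially in the cost of the subproblems. At high accuracy this cost is optimal among deterministic methods, and it has the same order as for uncoupled blocks. We have not optimized the arithmetic cost of the correction or tested the method numerically.
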